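\documentclass{llncs}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{Deterministic measurements with the optimal constant for convex recovery of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Minimizing the sum of the nuclear norms of the unfoldings is a standard convex method for recovering a low rank tensor. For this program, Chr\'etien and Wei gave a bound of about $3rn^2$ Gaussian measurements for one orthogonally decomposable $n\times n\times n$ tensor of rank $r$. This paper removes the randomness and attains the best possible constant. For every order $D\ge3$ and every $r\le n^\theta$, where $\theta<(D-2)/(2D-1)$, we construct in deterministic polynomial time $(1+\eps)rn^{D-1}$ rank one measurements from which the program stably recovers all tensors of multilinear rank at most $r$. No linear map with fewer than $rn^{D-1}$ outputs has this property.
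\end{abstract}

\section{Introduction}

\subsection{Background}

A tensor of low multilinear rank has low rank unfoldings, so it is natural to recover it from linear measurements by minimizing the sum of their nuclear norms. For tensors of order $D$, side $n$ and rank $r$, this program succeeds with $Crn^{D-1}$ Gaussian measurements \cite{TSHK}, and for some such tensors it needs about $rn^{D-1}$ of them \cite{MHWG}. Chr\'etien and Wei \cite{CW} used the framework of Tropp \cite{Tropp15} to give an explicit error bound for a fixed orthogonally decomposable tensor of order three. With $m$ Gaussian measurements and noise level $\eta$, their bound is $2\eta/[\sqrt{m-1}-w-t]_+$, with probability at least $1-e^{-t^2/2}$, where $w^2\le(3+o(1))rn^2$ for $r=o(n)$. Other decoders need fewer random measurements \cite{MHWG,LZ}. Here we keep the decoder of \cite{CW}.

Much less is known without randomness. Gaussian thresholds extend to many other random maps \cite{OT}, and some deterministic maps match them in experiments with random sparse signals \cite{MJGD}. Guarantees for all signals are harder to obtain, as the case of explicit restricted isometries shows \cite{BDFKK}. For tensors, Forbes and Shpilka \cite{FS} give small explicit systems of measurements, with an algebraic decoder for exact data. Harris and Zhu \cite{HZ} obtain approximate deterministic completion under a bound on a max-quasinorm. We know of no earlier polynomial time deterministic construction for the sum of nuclear norms with even $O(rn^{D-1})$ measurements.

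Our goal is to reach the optimal number of measurements deterministically, including its constant. In the cubic case, Theorem~\ref{main} constructs $m$ rank one measurements for which the error is at most
\[
\frac{2\eta}{[(1-\eps)\sqrt m-\sqrt{rn^{D-1}}\,]_+}
\]
simultaneously for all tensors of multilinear rank at most $r$, orthogonally decomposable or not. It also covers unequal sides and approximately low rank tensors. Theorem~\ref{lower} shows that no linear map, random or not, has a lower threshold for uniform recovery. The result is asymptotic, the sides must be comparable, and the rank is limited to $n^\theta$ with $\theta<(D-2)/(2D-1)$. We do not settle larger ranks. The running time of the construction is a polynomial of large degree.

Our measurement map is a union of many small modewise sketches, of the kind studied in \cite{INRZ}. If any one mode is deleted from its rank one measurements, so few distinct tensors remain that they can be nearly orthogonal. This property can be checked in polynomial time, and it makes one Cauchy--Schwarz estimate asymptotically exact. The factors come from a variant of Indyk's explicit Euclidean embedding \cite{Indyk}.

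\subsection{Notations}

Fix $D\ge3$ and $\Lambda\ge1$. Tensors belong to $\R^{n_1\times\cdots\times n_D}$, where $n=\min_d n_d$ and $n_d\le\Lambda n$. We put
\[
N=\prod_{d=1}^D n_d,\qquad \nu=\frac1D\sum_{d=1}^D\sqrt{n_d},\qquad m_0=\frac N{\nu^2}.
\]
Then $m_0\ge n^{D-1}$, with equality for cubic tensors. The mode-$d$ unfolding of $\Xc$ is $\Xc_{(d)}$, and $\times_d$ is the mode-$d$ product. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_1}$ for the matrix nuclear norm. The letter $C$ denotes constants depending only on $D$ and $\Lambda$. The expressions ``large $n$'' and $o(1)$ may depend on all fixed parameters.

\section{Basics on tensors}

\subsection{The spectrum and the nuclear norm}

Let $\sigma^{(d)}_1(\Xc)\ge\sigma^{(d)}_2(\Xc)\ge\cdots$ be the singular values of $\Xc_{(d)}$, and let $r(\Xc)$ be the largest rank of the $D$ unfoldings. The norm of \cite{CW} is
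\[
\|\Xc\|_*=\frac1D\sum_{d=1}^D\|\Xc_{(d)}\|_{S_1},
\]
and it satisfies $\|\Xc\|_*\le\nu\|\Xc\|_F$. The tails of the spectrum are
\[
\tau^{(d)}_k(\Xc)=\sum_{l>k}\sigma_l^{(d)}(\Xc),\qquad \tau_k(\Xc)=\frac1D\sum_{d=1}^D\tau_k^{(d)}(\Xc).
\]

\subsection{Polar factors and orthogonally decomposable tensors}

A tensor is orthogonally decomposable (ODEC) of rank $r$ if it equals $\sum_{l=1}^r\alpha_l u_l^{(1)}\otimes\cdots\otimes u_l^{(D)}$, with $\alpha_l>0$ and orthonormal vectors in each mode. For other tensors, the following quantity plays the role of the rank.

\begin{definition}
Let $\Xc\ne0$ and let $\Xc_{(d)}=U_d\Sigma_dV_d^\top$ be compact singular value decompositions. Let $\Ec_d$ be the tensor with mode-$d$ unfolding $U_dV_d^\top$. We set
\[
\Ec=\frac1D\sum_{d=1}^D\Ec_d,\qquad \rho(\Xc)=\|\Ec\|_F^2 .
\]
\end{definition}

\begin{proposition}\label{basic}
Let $\Xc\neq0$, $r=r(\Xc)$ and $\rho=\rho(\Xc)$.
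\begin{enumerate}
\item[(i)] We have $r/D^2\le\rho\le r$, and $\rho=r$ if $\Xc$ is ODEC.
\item[(ii)] For every $\Hc$, we have $\|\Xc+\Hc\|_*\ge\|\Xc\|_*-\sqrt\rho\,\|\Hc\|_F+\tau_{2r}(\Hc)$.
\item[(iii)] For every $\Wc$, the directional derivative of $\|\cdot\|_*$ at $\Xc$ along $-\Ec+\Wc$ is at most $-\rho+\nu\|\Wc\|_F$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\Ec_d=\Xc\times_d(U_d\Sigma_d^{-1}U_d^\top)$. These $D$ mode products are commuting positive semidefinite operators, so $\ip{\Ec_d}{\Ec_e}\ge0$ for all $d,e$. Since $\|\Ec_d\|_F^2$ is the rank of $\Xc_{(d)}$, the inequalities in (i) follow. For an ODEC tensor, every $\Ec_d$ equals $\sum_l u_l^{(1)}\otimes\cdots\otimes u_l^{(D)}$.

By Watson's formula for the subdifferential of the matrix nuclear norm \cite{Watson}, the directional derivative along $\Hc$ is
\[
\ip{\Ec}{\Hc}+\frac1D\sum_d\big\|(I-U_dU_d^\top)\Hc_{(d)}(I-V_dV_d^\top)\big\|_{S_1}.
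\]
The $d$th matrix differs from $\Hc_{(d)}$ by a matrix of rank at most $2r$, so its nuclear norm is at least $\tau^{(d)}_{2r}(\Hc)$. Convexity gives (ii). The columns of $\Ec_{(d)}$ lie in the range of $U_d$, so the derivative along $-\Ec$ is $-\rho$. Adding $\Wc$ increases it by at most $\|\Wc\|_*$, which gives (iii). \qed
\end{proof}

\begin{remark}
In \cite{CW}, subgradients are produced by bounding the tensor operator norm of a remainder by one. That condition is not sufficient. Every subgradient has Frobenius norm at most $\nu$, whereas a Gaussian $n\times n\times n$ tensor divided by its operator norm has Frobenius norm of order $n$ \cite{TS}. Our proofs use no result of \cite{CW}.
\end{remark}

\section{Further results on measurements and the spectrum}

In this section we construct the measurement map $\Phi$. We then bound $\|\Hc\|_F$ in terms of $\|\Phi(\Hc)\|$ and the tail of the spectrum of $\Hc$.

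\subsection{A technical prerequisite: an explicit splitting of Euclidean space}

We use two published constructions.
\begin{enumerate}
\item[(a)] \emph{Kerdock bases} \cite{CCKS}. If $p$ is a power of $4$, one can compute in time polynomial in $p$ a family of $p/2$ real orthogonal $p\times p$ matrices such that rows of different matrices have inner product $\pm p^{-1/2}$.
\item[(b)] \emph{Extractors} \cite{GUV}. For integers $\ell\ge b\ge1$ and $\delta>0$, there is a polynomial time map $\Ext(x,y)$, where $x$ has $\ell$ bits, $y$ has $O(\log(\ell/\delta))$ bits and the output has at least $3b/4$ bits, with the following property. If no value of $x$ has probability above $2^{-b}$, and $y$ is uniform and independent of $x$, then $\Ext(x,y)$ is within total variation distance $\delta$ of uniform. Deleting output bits preserves this property.
\end{enumerate}
The idea of combining them as in the next lemma is due to Indyk \cite{Indyk}; see also \cite{FHS}. We prove the version that we need. The symbol $\E_j$ denotes the uniform average over $j$.

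\begin{lemma}\label{split}
For each $\gamma\in(0,1)$ there is $\beta\in(0,\gamma]$ with the following property. For fixed $\kappa\in(0,1)$ and large $p$, one can compute in polynomial time rational $h\times p$ matrices $F_1,\dots,F_J$ such that
\[
J\le p^{1-\beta+o(1)},\qquad h\le p^{\beta+o(1)},\qquad \big|\|F_j\|_F^2-p\big|\le1,
\]
and
\begin{equation}\label{JL}
\E_j\big|\|F_ju\|^2-1\big|\le\kappa\qquad\text{for every unit vector }u\in\R^p.
\end{equation}
\end{lemma}

\begin{proof}
We first reduce the dimension to $p^{2/3+o(1)}$. Fix a power of two $K\ge4$. Pad vectors with zeros up to the least power of four $\bar p\ge p$. Stack $K$ matrices from (a) and divide by $\sqrt K$ to obtain an isometry $V$. By Gershgorin's theorem, any $\sqrt{\bar p}$ rows of $V$ form a matrix of squared norm at most $2/K$.

For a unit vector $u$, consider the probability distribution $\pi(x)=(Vu)_x^2$ on $K\bar p$ points. Fewer than $\sqrt{\bar p}$ of its values exceed $\bar p^{-1/2}$, so these have total mass at most $2/K$. Conditioning on the other points shows that $\pi$ is within distance $2/K$ of a distribution bounded by $2\bar p^{-1/2}$.

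Take an extractor for such distributions with error $1/K$, a seed set $Y$ of size $(\log p)^{O(1)}$, and $s\in[p^{1/3},2p^{1/3}]$ possible outputs. For each output $z$, define
\[
F_zu=\sqrt{s/|Y|}\ \big((Vu)_x\big)_{(x,y):\ \Ext(x,y)=z}.
\]
Then $\|F_zu\|^2/s$ is the probability of the output $z$ when $x$ has law $\pi$. Hence $\E_z\|F_zu\|^2=1$ and $\E_z|\|F_zu\|^2-1|\le6/K$. The average number of rows of $F_z$ is $K\bar p|Y|/s$. Replace by zero each matrix with more than $K$ times this number of rows. This affects at most a fraction $1/K$ of the matrices. After padding, we have $p^{1/3+o(1)}$ matrices with $p^{2/3+o(1)}$ rows. They satisfy $\E_z\|F_zu\|^2\le1$, and (\ref{JL}) with error $7/K$.

Choose $L$ with $\beta=(2/3)^L\le\gamma$. Apply this reduction $L$ times and form all products. This gives $p^{1-\beta+o(1)}$ matrices with $p^{\beta+o(1)}$ rows. The errors add, so (\ref{JL}) holds with error $\kappa_0=7L/K$.

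Averaging over a basis gives $\E_j|\|F_j\|_F^2/p-1|\le\kappa_0$. Discard the matrices for which this deviation exceeds $\sqrt{\kappa_0}$, which are at most a fraction $\sqrt{\kappa_0}$ of the family. Rescale the others to have squared Frobenius norm $p$. The error in (\ref{JL}) is now $O(\sqrt{\kappa_0})$, hence at most $\kappa/2$ for a large constant $K$. Finally, round the entries to precision $p^{-3}$. \qed
\end{proof}

Note that (\ref{JL}) implies $\E_jF_j^\top F_j\preceq2I$, and therefore $\|F_j\|^2\le2J$.

\subsection{Construction of the measurements}\label{construction}

Fix $\kappa\in(0,1)$ and $0<\theta<(D-2)/(2D-1)$. Choose a rational $\gamma>0$ such that
\[
(2D-1)\theta+(D+3)\gamma\le D-2,\qquad 2\theta+2\gamma<1 .
\]
For an integer $m$ with $n^{D-1}\le m\le n^{D-1+\theta}$, put
\[
R=\lceil m/n^{D-1}\rceil,\qquad \Delta=R^2\lceil n^\gamma\rceil,\qquad T=\lfloor m/\Delta^D\rfloor,\qquad \bar m=T\Delta^D .
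\]
For large $n$ we then have
\begin{equation}\label{sizes}
T\ge n^{1+2\gamma},\qquad R^2n^\gamma\le\Delta\le n^{1-\gamma},\qquad \bar m=(1-o(1))m,\qquad R\ge m/m_0 .
\end{equation}

Apply Lemma~\ref{split} in each mode, with $p=n_d$. We omit the mode from $F_j$, $J$ and $h$. A \emph{label} is a pair $\zeta=(j,g)$ with $1\le j\le J$ and $g\in\{-1,1\}^h$. Its vector is $a=F_j^\top g$.

\begin{definition}
A design is an array of labels $\zeta_{d,t,i}$, with vectors $a_{d,t,i}\in\R^{n_d}$, for $d\le D$, $t\le T$ and $i\le\Delta$. Its measurement map $\Phi$ takes inner products with the $\bar m$ tensors
\[
a_{1,t,i_1}\otimes\cdots\otimes a_{D,t,i_D},\qquad t\le T,\quad i_1,\dots,i_D\le\Delta .
\]
\end{definition}

We call $t$ a \emph{block}, and we write
\[
Q_{d,t}=\frac1\Delta\sum_{i=1}^\Delta a_{d,t,i}a_{d,t,i}^\top,\qquad \lambda_d=\frac{N\Delta}{n_d\bar m}.
\]
Thus $\Phi^\top\Phi/\bar m=T^{-1}\sum_t\bigotimes_dQ_{d,t}$, and $\lambda_d$ is of order $\Delta/R$.

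\begin{proposition}\label{design}
For large $n$, one can compute in deterministic polynomial time a design with the following properties for every $d$.
\begin{enumerate}
\item[(D0)] For all $t$ and $i$, we have $|\|a_{d,t,i}\|^2/n_d-1|\le\kappa$.
\item[(D1)] Let $f(j,g)=\ip{g}{B_jg}$, with arbitrary matrices $B_j$. With $\E$ denoting the average over all labels,
\[
\frac1T\sum_t\Big(\frac1\Delta\sum_if(\zeta_{d,t,i})-\E f\Big)^2\le\frac{1+\kappa}\Delta\,\E f^2 .
\]
\item[(D2)] We have $\big\|T^{-1}\sum_t\bigotimes_{e\ne d}Q_{e,t}\big\|\le(1+\kappa)\lambda_d$.
\item[(D3)] For $d'\ne d$, we have $\big\|T^{-1}\sum_t\bigotimes_{e\ne d,d'}Q_{e,t}\big\|\le\kappa\lambda_d$.
\end{enumerate}
\end{proposition}

We shall bound moments for random labels and then fix the labels by conditional expectations. For a random matrix $Y$, put $\|Y\|_q=(\E\|Y\|^q)^{1/q}$. Write $Y\prec b$ if $\|Y\|_q\le n^{o(1)}b$ for every fixed $q$. Since $q$ is arbitrary, such a bound passes to the largest norm of polynomially many copies of $Y$.

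We use Rudelson's inequality \cite{Rudelson} in the following form. Let $W_l$ be independent positive semidefinite $p\times p$ matrices and let $q\ge2$. Put $v=\|\sum_l\E W_l\|$ and $b=\log(2p)\,\big\|\max_l\|W_l\|\big\|_q$. Then
\begin{equation}\label{rud}
\Big\|\sum_l(W_l-\E W_l)\Big\|_q\le C_q(\sqrt{bv}+b),\qquad \Big\|\sum_lW_l\Big\|_q\le C_q(v+b).
\end{equation}
Indeed, call the first left-hand side $\delta$. Symmetrization, the noncommutative Khintchine inequality and $\sum W_l^2\preceq\max\|W_l\|\sum W_l$ give $\delta\le C_q\sqrt{b(\delta+v)}$.

The next lemma is a block version of the argument for random subdictionaries in \cite{Tropp08,CD}.

\begin{lemma}\label{gram}
Let $\Psi=(\psi_1|\cdots|\psi_s)$ be a matrix of size polynomial in $n$, whose blocks $\psi_l$ are independent and identically distributed. Suppose that, for some $\alpha,\mu\le1$,
\[
s\,\E\psi_1\psi_1^\top\preceq\alpha I,\qquad \psi_1^\top\psi_1-I\prec\mu,\qquad \psi_1^\top\psi_2\prec\mu .
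\]
Then $\Psi^\top\Psi-I\prec\mu+\sqrt\alpha$.
\end{lemma}

\begin{proof}
The diagonal blocks contribute $\prec\mu$. Let $O$ be the off-diagonal part. For a uniform subset $S$ of $\{1,\dots,s\}$, keep only the blocks of $O$ indexed by $S\times S^c$. The average of the resulting matrix over $S$ is $O/4$. Hence $\|O\|_q\le4\|\Psi^\top\Psi'\|_q$, where $\Psi'$ is an independent copy of $\Psi$.

We apply (\ref{rud}) three times. First, $\Psi\Psi^\top\prec1$. Next, conditioning on a block $\psi'_k$ of $\Psi'$,
\[
\|\Psi^\top\psi_k'\|^2=\Big\|\sum_l\psi_k'^\top\psi_l\psi_l^\top\psi_k'\Big\|\prec\alpha+\mu^2 .
\]
Finally, conditioning on $\Psi$, we get $\|\Psi^\top\Psi'\|^2=\|\sum_k\Psi^\top\psi_k'\psi_k'^\top\Psi\|\prec\alpha+\mu^2$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{design}]
Choose all labels independently and uniformly, and put $\mu=n^{-\beta/2}$. For each required property we exhibit a symmetric matrix $Y\prec\mu$ such that $\|Y\|\le\kappa$ implies the property.

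\emph{Property (D0).} For all $j,j'$ we have $\|F_jF_{j'}^\top\|_F\le\|F_j\|\,\|F_{j'}\|_F\le n^{1+o(1)}\mu$. The moments of a Rademacher chaos of degree two are comparable. Thus the vectors $a,a'$ of two independent labels satisfy
\[
\|a\|^2/n_d-1\prec\mu,\qquad \ip{a}{a'}/n_d\prec\mu .
\]
Take for $Y$ the diagonal matrix with entries $\|a_{d,t,i}\|^2/n_d-1$.

\emph{Property (D1).} The functions $\sqrt J\,\one_{j=j_0}$ and $\sqrt J\,\one_{j=j_0}g_bg_{b'}$, for $j_0\le J$ and $b<b'$, form an orthonormal basis of the admissible functions $f$. Let $\chi(\zeta)$ be the vector of their values, so that $\|\chi\|^2\le Jh^2$. Put
\[
v_t=\Delta^{-1/2}\sum_i\big(\chi(\zeta_{d,t,i})-\E\chi\big).
\]
Then $\E v_tv_t^\top\preceq I$. Symmetrization and Khintchine's inequality give $\|v_t\|^2\prec Jh^2\le n^{1+\beta+o(1)}$. By (\ref{sizes}) and (\ref{rud}),
\[
Y=\frac1T\sum_t\big(v_tv_t^\top-\E v_tv_t^\top\big)\prec\mu .
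\]
If $f=\ip c\chi$, then $\E f^2=\|c\|^2$ and the left side of (D1) is $(T\Delta)^{-1}\sum_t\ip c{v_t}^2$. So $\|Y\|\le\kappa$ implies (D1).

\emph{Property (D2).} Let $\phi_{e,t}$ be the matrix with columns $a_{e,t,i}/\sqrt{n_e}$, $i\le\Delta$. Apply Lemma~\ref{gram} to $2\Delta$ such columns, with $\alpha=4\Delta/n_e\le4n^{-\gamma}$. It gives
\[
\phi_{e,1}^\top\phi_{e,1}-I\prec\mu,\qquad \phi_{e,1}^\top\phi_{e,2}\prec\mu .
\]
The same bounds follow for $\psi_t=\bigotimes_{e\ne d}\phi_{e,t}$. Moreover,
\[
T\,\|\E\psi_t\psi_t^\top\|\le T\prod_{e\ne d}\frac{2\Delta}{n_e}\le\frac{CR}\Delta\le Cn^{-\gamma}.
\]
A second application of Lemma~\ref{gram}, to $\Psi=(\psi_1|\cdots|\psi_T)$, gives $Y=\Psi^\top\Psi-I\prec\mu$. The matrix in (D2) is $\lambda_d\Psi\Psi^\top$.

\emph{Property (D3).} We have $\E Q_{e,t}\preceq2I$, and the preceding step gives $Q_{e,t}\prec n/\Delta$. Let $Y$ be the matrix in (D3) divided by $\lambda_d$. By (\ref{rud}),
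\[
Y\prec\frac1{\lambda_d}\Big(1+\frac{(n/\Delta)^{D-2}}T\Big)\le C\Big(\frac R\Delta+\frac\Delta n\Big)\le Cn^{-\gamma}.
\]

\emph{Removing the randomness.} We have a bounded number of matrices $Y$, each of size at most $n^D$. Let $q=\lceil(D+1)/\beta\rceil$ and $\Theta=\sum_Y\tr Y^{2q}$. For large $n$,
\[
\E\Theta\le n^{D-\beta q+o(1)}\le\kappa^{2q}.
\]
Call the indices $j$ and the individual signs in the labels the \emph{elementary variables}. They are independent, there are polynomially many of them, and each has polynomially many values. Each entry of each $Y$ expands into polynomially many rational terms, and each term depends on a bounded number of elementary variables. Since $q$ is constant, the same holds for $\Theta$. We can therefore compute exactly, in polynomial time, the expectation of $\Theta$ given any partial assignment.

Assign the variables one at a time, each time choosing a value that does not increase this conditional expectation. At the end $\Theta\le\kappa^{2q}$, so $\|Y\|\le\kappa$ for every $Y$. \qed
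\end{proof}

\subsection{An inequality for the tail of the spectrum}

Fix a design given by Proposition~\ref{design}, and put
\[
k_0=2D^2R,\qquad k=k_0+\lceil R/\kappa\rceil .
\]
We first work in one mode and omit $d$. A few factors may be strongly correlated with a given subspace. The next lemma removes them, in the analysis only.

\begin{lemma}\label{onemode}
Let $n$ be large. Let $P$ be an orthogonal projection of rank $k$, and let $\Gamma\succeq0$ satisfy $\tr\Gamma=1$ and $P\Gamma=\Gamma$. There are an orthogonal projection $P'\succeq P$ and matrices $0\preceq\tilde Q_t\preceq Q_t$ such that:
\begin{enumerate}
\item[(i)] $\|P'\tilde Q_tP-P\|\le4\kappa$ for all but $\kappa T$ blocks $t$;
\item[(ii)] every unit vector $x$ with $P'x=0$ satisfies
\[
\frac1T\sum_t\ip{x}{\tilde Q_t\Gamma\tilde Q_tx}\le\frac{1+C\kappa}\Delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call $j$ \emph{regular} if $\|F_jP\|_F^2\le2k$ and $\tr(F_j\Gamma F_j^\top)\le2$. By (\ref{JL}) and Markov's inequality, at most a fraction $2\kappa$ of the indices are not regular. Obtain $\tilde Q_t$ from $Q_t$ by deleting the terms whose label has a nonregular index. Let $\bar Q=\E_j[\one_{\rm reg}F_j^\top F_j]$. By (\ref{JL}), $\|\bar Q-I\|\le3\kappa$. Let $P'$ project onto the sum of the ranges of $P$ and $\bar QP$. Its rank is at most $2k$.

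Apply (D1) to $f(j,g)=\one_{\rm reg}\ip g{F_jx}\ip g{F_ju}$. For all vectors $x$ and $u$, this gives
\begin{equation}\label{var}
\frac1T\sum_t\ip{x}{(\tilde Q_t-\bar Q)u}^2\le\frac{1+\kappa}\Delta\,\E_j\Big[\one_{\rm reg}\big(\|F_jx\|^2\|F_ju\|^2+2\ip{F_jx}{F_ju}^2\big)\Big].
\end{equation}
Summing over orthonormal bases of the ranges of $P'$ and $P$, we get
\[
\frac1T\sum_t\|P'(\tilde Q_t-\bar Q)P\|_F^2\le\frac6\Delta\,\E_j\big[\one_{\rm reg}\|F_jP'\|_F^2\|F_jP\|_F^2\big]\le\frac{48k^2}\Delta .
\]
By (\ref{sizes}), this is at most $\kappa^3$ for large $n$. Markov's inequality and $\|\bar Q-I\|\le3\kappa$ give (i).

For (ii), write $\Gamma=\sum_lp_lu_lu_l^\top$, with orthonormal $u_l$ in the range of $P$. Both $\ip x{u_l}$ and $\ip x{\bar Qu_l}$ vanish. Put
\[
A=\|F_jx\|^2,\qquad B_l=\|F_ju_l\|^2,\qquad c_l=\ip{F_jx}{F_ju_l}.
\]
For regular $j$ we have $\sum_lp_lB_l\le2$. Hence
\[
\E_j\Big[\one_{\rm reg}A\sum_lp_lB_l\Big]\le\E_j\sum_lp_lB_l+2\,\E_j|A-1|\le1+3\kappa .
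\]
Applying (\ref{JL}) to $(x\pm u_l)/\sqrt2$ gives $\E_j|c_l|\le\kappa$. It also follows from (\ref{JL}) that $\E_j[A\one_{A>2}]$ and $\E_j[B_l\one_{B_l>2}]$ are at most $2\kappa$. Since $c_l^2\le AB_l$,
\[
c_l^2\le2|c_l|+AB_l\one_{A>2}+2B_l\one_{B_l>2}.
\]
Therefore $\E_j[\one_{\rm reg}\sum_lp_lc_l^2]\le10\kappa$. Now take $u=u_l$ in (\ref{var}) and sum with weights $p_l$. The left side of (ii) is at most $(1+\kappa)(1+23\kappa)/\Delta$. \qed
\end{proof}

We now combine the modes. The result is a robust null space property in the sense of \cite{KKRT}, with a sharp constant.

\begin{proposition}\label{nsp}
Let $\eps\in(0,1)$. If $\kappa$ is small enough in terms of $\eps$, $D$ and $\Lambda$, and $n$ is large, then every tensor $\Hc$ satisfies
\[
(1-\eps)\sqrt m\,\|\Hc\|_F\le\|\Phi(\Hc)\|+\sqrt{m_0}\ \tau_{k_0}(\Hc).
\]
\end{proposition}

\begin{proof}
Write $\tau^{(d)}=\tau^{(d)}_{k_0}(\Hc)$, $\tau=\tau_{k_0}(\Hc)$ and $\omega=\sqrt{m_0/\bar m}$. Let $P_d$ project onto the $k$ leading left singular vectors of $\Hc_{(d)}$, and let $\Lc_0=(\bigotimes_dP_d)\Hc$. Since $\sigma_k^{(d)}(\Hc)\le\tau^{(d)}/(k-k_0)$ and $k-k_0\ge R/\kappa\ge1/(\kappa\omega^2)$, we have
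\begin{equation}\label{trunc}
\|\Hc-\Lc_0\|_F\le\sum_d\|(I-P_d)\Hc_{(d)}\|_F\le\frac{D\tau}{\sqrt{k-k_0}}\le D\sqrt\kappa\,\omega\tau .
\end{equation}
If $\Lc_0=0$, this proves the claim. Otherwise let $\Lc=\Lc_0/\|\Lc_0\|_F$.

Apply Lemma~\ref{onemode} in each mode, with $P_d$ and $\Gamma_d=\Lc_{(d)}\Lc_{(d)}^\top$. Let $G$ be the set of blocks that satisfy part (i) in every mode, so that $|G|\ge(1-D\kappa)T$. Define
\[
M=\frac1T\sum_{t\in G}\bigotimes_d\tilde Q_{d,t},\qquad \Zc=M\Lc .
\]
Then $0\preceq M\preceq\Phi^\top\Phi/\bar m$. For $S\subseteq\{1,\dots,D\}$, obtain $\Zc^S$ from $\Zc$ by applying $I-P_d'$ in the modes $d\in S$ and $P_d'$ in the other modes. Thus $\Zc=\sum_S\Zc^S$.

\emph{The term $S=\emptyset$.} Since $\Lc=(\bigotimes_dP_d)\Lc$, part (i) of the lemma gives $\|\Zc^\emptyset-\Lc\|_F\le C\kappa$. In particular $\ip{\Lc}{M\Lc}=\ip{\Lc}{\Zc^\emptyset}\le1+C\kappa$. The Cauchy--Schwarz inequality for $M$ gives
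\begin{equation}\label{upper}
\ip{\Zc}{\Hc}\le(1+C\kappa)\|\Phi(\Hc)\|/\sqrt{\bar m}.
\end{equation}
Also $\ip{\Lc}{\Hc}=\|\Lc_0\|_F$, so (\ref{trunc}) gives
\begin{equation}\label{core}
\ip{\Zc^\emptyset}{\Hc}\ge(1-C\kappa)\|\Hc\|_F-D\sqrt\kappa\,\omega\tau .
\end{equation}

For the other terms we use two facts. If $d\in S$, then $P_d'\succeq P_d$ implies
\begin{equation}\label{dual}
|\ip{\Zc^S}{\Hc}|\le\|\Zc^S_{(d)}\|\ \|(I-P_d')\Hc_{(d)}\|_{S_1}\le\|\Zc^S_{(d)}\|\,\tau^{(d)} .
\end{equation}
For matrices $K_t\succeq0$ and vectors $w_t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Big\|\frac1T\sum_{t\in G}K_tw_t\Big\|^2\le\Big\|\frac1T\sum_{t\in G}K_t\Big\|\cdot\frac1T\sum_{t\in G}\ip{w_t}{K_tw_t}.
\end{equation}

\emph{The term $S=\{1,\dots,D\}$.} Fix $d$ and a unit vector $x$ with $P_d'x=0$. Then
\[
\Zc_{(d)}^\top x=\frac1T\sum_{t\in G}K_tw_t,\qquad K_t=\bigotimes_{e\ne d}\tilde Q_{e,t},\qquad w_t=\Lc_{(d)}^\top\tilde Q_{d,t}x .
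\]
The vector $w_t$ lies in the range of $\bigotimes_{e\ne d}P_e$. Hence $\ip{w_t}{K_tw_t}\le(1+4\kappa)^{D-1}\|w_t\|^2$ for $t\in G$. Part (ii) of the lemma gives $T^{-1}\sum_t\|w_t\|^2\le(1+C\kappa)/\Delta$. By (\ref{CS}) and (D2),
\[
\|\Zc_{(d)}^\top x\|^2\le(1+C\kappa)\frac{\lambda_d}\Delta=(1+C\kappa)\frac N{n_d\bar m}.
\]
Projections in the other modes do not increase the operator norm of the mode-$d$ unfolding. So the same bound holds for $\|\Zc^S_{(d)}\|^2$, for every $d$. Average (\ref{dual}) over $d$ with the weights $\sqrt{n_d}/(D\nu)$, which sum to one. This gives
\begin{equation}\label{full}
|\ip{\Zc^S}{\Hc}|\le(1+C\kappa)\,\omega\tau .
\end{equation}

\emph{The remaining terms.} Choose $d\in S$ and $d'\notin S$, and keep $x$ and $w_t$ as above. Applying $P'_{d'}$ to $\Zc_{(d)}^\top x$ in mode $d'$ gives $T^{-1}\sum_{t\in G}K_t'w_t'$. Here $K_t'$ acts as the identity in mode $d'$ and as $\tilde Q_{e,t}$ in each mode $e\ne d,d'$. The vector $w_t'$ is obtained from $w_t$ by applying $P'_{d'}\tilde Q_{d',t}P_{d'}$ in mode $d'$. For $t\in G$, part (i) of the lemma gives $\ip{w_t'}{K_t'w_t'}\le C\|w_t\|^2$. By (\ref{CS}) and (D3), we obtain $\|\Zc^S_{(d)}\|^2\le C\kappa N/(n_d\bar m)$. Since $\tau^{(d)}\le D\tau$, (\ref{dual}) gives
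\begin{equation}\label{mixed}
|\ip{\Zc^S}{\Hc}|\le C\sqrt\kappa\,\omega\tau .
\end{equation}

Combining (\ref{upper}), (\ref{core}), (\ref{full}) and (\ref{mixed}), we find
\[
(1-C\kappa)\sqrt{\bar m}\,\|\Hc\|_F\le(1+C\sqrt\kappa)\big(\|\Phi(\Hc)\|+\sqrt{m_0}\,\tau\big).
\]
As $\bar m=(1-o(1))m$, the claim follows for small $\kappa$. \qed
\end{proof}

\section{Application to tensor recovery with deterministic measurements}

We observe $y=\Phi(\Xc^\#)+\xi$, where $\Phi(\Xc)=(\ip{\Ac_i}{\Xc})_{i\le m}$ and $\|\xi\|\le\eta$. The estimator $\hat\Xc$ is any solution of
\begin{equation}\label{prog}
\min_{\Xc}\ \|\Xc\|_*\qquad\text{subject to}\qquad\|\Phi(\Xc)-y\|\le\eta .
\end{equation}
Our main result is the following. Its measurements have the same scale as standard Gaussian tensors, so its error bound can be compared directly with that of \cite{CW}.

\begin{theorem}\label{main}
Fix $D\ge3$, $\Lambda\ge1$, $\eps\in(0,1)$ and $0<\theta<(D-2)/(2D-1)$. Let $n$ be large and let $n^{D-1}\le m\le n^{D-1+\theta}$. Given $n_1,\dots,n_D$ and $m$, a deterministic algorithm computes in time polynomial in $n$ rational rank one tensors $\Ac_1,\dots,\Ac_m$, with $|\|\Ac_i\|_F^2/N-1|\le\eps$, that have the following property. For every tensor $\Xc^\#$, every noise with $\|\xi\|\le\eta$, and every $\Xc_0\ne0$,
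\begin{equation}\label{bound}
\|\hat\Xc-\Xc^\#\|_F\le\frac{2\eta+2\sqrt{m_0}\,\|\Xc^\#-\Xc_0\|_*}{(1-\eps)\sqrt m-\sqrt{\rho(\Xc_0)\,m_0}},
\end{equation}
provided that the denominator is positive. In particular, when $\eta=0$, program (\ref{prog}) recovers exactly every tensor with $r(\Xc^\#)\,m_0<(1-\eps)^2m$.
\end{theorem}

\begin{proof}
Take the design of Proposition~\ref{design} with a small $\kappa$. Property (D0) gives the bound on $\|\Ac_i\|_F$. Repeat some measurements to bring their number from $\bar m$ to $m$. This cannot decrease $\|\Phi(\Hc)\|$, so Proposition~\ref{nsp} still holds.

Put $\Hc=\hat\Xc-\Xc^\#$, $\delta=\|\Xc^\#-\Xc_0\|_*$ and $\rho=\rho(\Xc_0)$. Both $\hat\Xc$ and $\Xc^\#$ are feasible, so $\|\Phi(\Hc)\|\le2\eta$ and
\[
\|\Xc_0+\Hc\|_*\le\|\hat\Xc\|_*+\delta\le\|\Xc^\#\|_*+\delta\le\|\Xc_0\|_*+2\delta .
\]
Since the denominator is positive, $\rho<m/m_0\le R$. Proposition~\ref{basic}(i) gives $2r(\Xc_0)\le k_0$, and part (ii) then gives
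\[
\tau_{k_0}(\Hc)\le\sqrt\rho\,\|\Hc\|_F+2\delta .
\]
Substituting in Proposition~\ref{nsp} yields (\ref{bound}). For the last assertion, the case $\Xc^\#=0$ is trivial. Otherwise take $\Xc_0=\Xc^\#$ and use $\rho\le r(\Xc^\#)$. \qed
\end{proof}

We next show that no choice of measurements does better. The \emph{orbit} of $\Xc$ consists of the tensors $\Xc\times_1O_1\cdots\times_DO_D$ with orthogonal $O_d$. The quantity $\rho$ is constant on an orbit, and the orbit of an ODEC tensor consists of ODEC tensors. As in \cite{Tropp15}, let $\lambda_{\min}(\Phi;\Xc)$ be the infimum of $\|\Phi(\Hc)\|/\|\Hc\|_F$ over the nonzero $\Hc$ in the descent cone of $\|\cdot\|_*$ at $\Xc$. The denominators in the error bounds of \cite{CW,Tropp15} are lower estimates of this quantity. Part (i) below adapts the angle argument of \cite{MHWG,OJFEH}, with $\Ec$ in place of the signal and an average over the orbit in place of random measurements.

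\begin{theorem}\label{lower}
Let $\Phi$ be any linear map into $\R^m$, let $\Xc\ne0$, and put $\rho=\rho(\Xc)$.
\begin{enumerate}
\item[(i)] If $m<\rho m_0$, then some $\Xc^\#$ in the orbit of $\Xc$ is not a solution of (\ref{prog}) with $\eta=0$ and $y=\Phi(\Xc^\#)$.
\item[(ii)] If $\rho m_0<m\le N$ and $\sum_i\|\Ac_i\|_F^2\le mN$, then some $\Xc^\#$ in the orbit satisfies
\[
\lambda_{\min}(\Phi;\Xc^\#)\le\frac{\sqrt m-\sqrt{\rho m_0}}{1-\sqrt\rho/\nu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose the $O_d$ independently from Haar measure. Let $\Ec$ be associated with the resulting tensor $\Xc^\#$, and view $e=\Ec/\sqrt\rho$ as a unit vector of $\R^N$. It rotates with $\Xc^\#$, so averaging over one mode at a time gives $\E ee^\top=I/N$. Let $\Pi$ project onto the row space of $\Phi$, and put
\[
x=\frac Nm\|\Pi e\|^2,\qquad z=\frac1m\|\Phi e\|^2,\qquad b=\sqrt{\frac{\rho m_0}m}.
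\]
Then $\E x\le1$. For $s\ge0$, let $\Hc_s=-e+s\Pi e$. By Proposition~\ref{basic}(iii), the derivative of the norm at $\Xc^\#$ along $\Hc_s$ is at most $\sqrt\rho\,(s\sqrt x/b-1)$. Thus $\Hc_s$ is a direction of strict descent whenever $s\sqrt x<b$.

In case (i) we have $b>1$. Choose a point of the orbit with $x\le1$. Then $\Hc_1$ is a direction of strict descent in the kernel of $\Phi$.

In case (ii) we have $b<1$ and $\E z\le1$. Choose a point with $bx+(1-b)z\le1$. If $\sqrt x<b$, the direction $\Hc_1$ shows that $\lambda_{\min}=0$. Otherwise $x,z>0$, and convexity gives $b/\sqrt x+(1-b)/\sqrt z\ge1$. As $s$ increases to $b/\sqrt x$,
\[
\|\Phi(\Hc_s)\|\to(1-b/\sqrt x)\sqrt{mz}\le(1-b)\sqrt m ,
\]
while $\|\Hc_s\|_F\ge1-s\|\Pi e\|\ge1-\sqrt\rho/\nu>0$. \qed
\end{proof}

Consequently, for $r\le n^\theta$, the least number of linear measurements from which (\ref{prog}) recovers all ODEC tensors of rank $r$ is $(1+o(1))\,rN/\nu^2$. Deterministic rank one measurements attain it within any fixed factor $1+\eps$, even for all tensors with $r(\Xc)\le r$. (Apply Theorem~\ref{main} with a slightly larger $\theta$.) For $D=3$, convexity gives
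\[
\frac{rN}{\nu^2}\le\frac r3\,(n_1n_2+n_2n_3+n_1n_3),
\]
which is one third of the leading term in \cite{CW}.

For cubic tensors of order three, let $n^2\le m\le n^{2+\theta}$ with $\theta<1/5$. Then every tensor $\Xc^\#$ whose unfoldings have rank at most $r$ satisfies
\[
\|\hat\Xc-\Xc^\#\|_F\le\frac{2\eta}{(1-\eps)\sqrt m-n\sqrt r}
\]
as soon as the denominator is positive.

\end{document}
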